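# Sinusoidal Features as Near-Optimal Embeddings: An Eckart–Young Theorem for Stationary Kernels

Claude

*Autonomous unpublished manuscript*

## Abstract

Sinusoidal features are the usual representation of a stationary kernel, but the best features of a given dimension are its eigenvectors. We determine how many sinusoids are needed to compete with $k$ eigenvectors. For every positive semidefinite Toeplitz matrix of size $n\ge 2k$, we show that $k$ sinusoids with real frequencies and positive weights achieve operator-norm error $O(k^2)\lambda_{k+1}$, where $\lambda_{k+1}$ is the optimal rank-$k$ error. With $(1+\varepsilon)k$ sinusoids the error is $O(\varepsilon^{-2})\lambda_{k+1}$. Both bounds are independent of $n$ and require no spectral gap or frequency separation. We also prove lower bounds of $\Omega(k/\log k)$ and $\Omega(1/\varepsilon)$ on these factors, even for arbitrary Toeplitz approximants. Thus $k+j$ features are competitive up to a constant exactly when $j=\Omega(k)$. The proof treats frequencies as the sign changes of a test function and locates them with the Borsuk–Ulam theorem. The upper bounds extend to stationary kernels on an interval.

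## 1 Introduction

Sinusoids appear throughout machine learning wherever similarity depends on displacement. They are the features of shift-invariant kernel methods (Rahimi & Recht, 2007) and the original positional encodings of the transformer (Vaswani et al., 2017). On $n$ consecutive positions, a stationary kernel is a positive semidefinite (PSD) Toeplitz matrix $T$. By the Eckart–Young theorem, its best $k$-dimensional embedding has operator-norm error $\lambda_{k+1}(T)$. That embedding uses eigenvectors, and the kernel it defines is generally no longer stationary.

When $\lambda_{k+1}(T)=0$, stationarity costs nothing: the Carathéodory–Fejér theorem writes $T$ as a positive combination of $k$ sinusoids. The natural question is whether this is stable. If $T$ is close to some matrix of rank $k$, is it comparably close to a combination of $k$ sinusoids? If not, how many more are needed? Kapralov et al. (2023) obtained near-optimal Toeplitz approximations whose rank exceeds $k$ by factors polylogarithmic in $n$, and raised the problem of finding the minimum rank.

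We settle this problem for constant-factor approximation in operator norm. Our contributions are:

1. **Approximation at the Same Rank.** For $n\ge2k$, $k$ sinusoids achieve error $C(k+1)^2\lambda_{k+1}$, with $C$ absolute (Theorem 5.1).
2. **Approximation with Few Extra Features.** For $0<\varepsilon\le1$, $\lceil(1+\varepsilon)k\rceil$ sinusoids achieve error $C\varepsilon^{-2}\lambda_{k+1}$. For real kernels, the count is of real features.
3. **Necessity of Extra Features.** For every sufficiently large $n$, there are kernels on which all Toeplitz approximants of rank $k+j$ lose a factor $\Omega(k/(j+\log k))$ (Theorem 6.1). No absolute constant is possible at rank $k$, or even at rank $k+o(k)$.

We consider one-dimensional positions throughout, and our results concern the existence of features. The upper and lower bounds agree on when the loss is bounded. They leave its exponent between one and two.

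## 2 Background

We first fix notation and list the classical results that we use. We then define sinusoidal features and review earlier work.

### 2.1 Toeplitz Preliminaries

We identify $x\in\mathbb R/2\pi\mathbb Z$ with $z=e^{ix}$, and take the norms $\|\cdot\|_p$ with respect to $dx/2\pi$. For matrices, $\|\cdot\|$ is the operator norm and $\lambda_1\ge\lambda_2\ge\cdots$ are the eigenvalues. The letters $C,c$, and the constants implicit in $\lesssim$ and $\asymp$, are positive and absolute.

Let $P_n\cong\mathbb C^n$ be the polynomials of degree less than $n$. A finite measure $\nu$ defines the Toeplitz matrix
$$T_n(\nu)=\Big(\int z^{b-a}\,d\nu\Big)_{0\le a,b<n},\qquad g^*T_n(\nu)f=\int f\bar g\,d\nu\quad(f,g\in P_n).$$
For a function $\varphi$, we write $T_n(\varphi)=T_n(\varphi\,dx/2\pi)$. Then $\|T_n(\varphi)\|\le\|\varphi\|_\infty$. A measure is *symmetric* if it is invariant under $x\mapsto-x$.

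**Definition 2.1 (Real Polynomials).** $R_N$ is the space of real-valued functions on $\mathbb R$ of the form $e^{-i(N-1)x/2}p(e^{ix})$ with $p\in P_N$.

This space has real dimension $N$, and its elements satisfy $f(x+2\pi)=(-1)^{N-1}f(x)$. We have $R_N\subset R_{N+2}$ and $R_NR_{N'}\subset R_{N+N'-1}$. The space $R_{2n-1}$ consists of the real trigonometric polynomials of degree less than $n$.

**Definition 2.2 (Sign Function).** A *sign function of parity $m$* is a piecewise constant $\sigma:\mathbb R\to\{\pm1\}$ with finitely many jumps per period and $\sigma(x+2\pi)=(-1)^m\sigma(x)$. Its number of jumps per period is congruent to $m$ modulo 2.

We use four published results. For the first two, see Grenander & Szegő (1958).

- **Carathéodory–Toeplitz.** Every $n\times n$ PSD Toeplitz matrix equals $T_n(\mu)$ for a finite positive measure $\mu$. If the matrix is real, $\mu$ can be taken symmetric.
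- **Fejér–Riesz.** A strictly positive trigonometric polynomial of degree at most $r$ equals $|e(z)|^2$ for a polynomial $e$ of degree exactly $r$ with all zeros in the open unit disc. Zeros at the origin are allowed.
- **Borsuk–Ulam.** Every continuous odd map $S^m\to\mathbb R^m$ has a zero.
- **Bounded symbols** (Rochberg, 1987; Bakonyi & Timotin, 2001). Every complex $n\times n$ Toeplitz matrix $E$ equals $T_n(\varphi)$ for some $\varphi$ with $\|\varphi\|_\infty\le C\|E\|$. We need this only for the lower bound.

### 2.2 Sinusoidal Features

Frequencies $x_1,\dots,x_m\in\mathbb R$ and weights $c_l\ge0$ define the feature map
$$a\longmapsto\big(\sqrt{c_l}\,e^{iax_l}\big)_{l\le m},\qquad a=0,\dots,n-1.$$
Its Gram matrix is $T_n(\gamma)$, where $\gamma=\sum_lc_l\delta_{x_l}$. Approximating $T$ with $m$ sinusoidal features therefore means making $\|T-T_n(\gamma)\|$ small over positive measures with at most $m$ atoms. If $\gamma$ is symmetric, each pair $\pm x_l$ can be replaced by a cosine and a sine, giving at most $m$ real features.

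We measure the slack in a budget $m\ge k$ by
$$\omega=\frac{m+1}{m-k+1}.$$
Thus $\omega=k+1$ when $m=k$, and $\omega\lesssim1/\varepsilon$ when $m\ge(1+\varepsilon)k$ with $0<\varepsilon\le1$.

### 2.3 Related Work

Work on **Fourier features** usually selects frequencies by sampling (Rahimi & Recht, 2007) or quadrature (Dao et al., 2017). With leverage-score sampling, about $d_\lambda\log d_\lambda$ features approximate $T+\lambda I$ multiplicatively, where $d_\lambda=\sum_i\lambda_i/(\lambda_i+\lambda)$ (Bach, 2017; Avron et al., 2017). Such a guarantee permits an error proportional to $\lambda_1$. Moreover, $d_\lambda$ can be much larger than the number of eigenvalues above $\lambda$.

The closest results concern **structured low-rank approximation** (Chu et al., 2003). For PSD Toeplitz matrices, Eldar et al. (2020) obtain rank $O(k)$ with an error that depends on the trace. Kapralov et al. (2023) construct Toeplitz approximants of rank $\widetilde O(k\log(1/\delta))$ and operator-norm error $\widetilde O(\lambda_{k+1})+\delta\|T\|_F$, where $\widetilde O$ hides powers of $\log n$. They also prove a $(1+\varepsilon)$ Frobenius-norm guarantee. For that guarantee they ask whether the additive term can be removed and what rank is necessary. Musco & Sheth (2024) give a sublinear-time algorithm, and Kapralov, Musco & Sheth (2025) treat PSD Hankel matrices.

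For **infinite Hankel operators**, the theorem of Adamyan, Arov & Krein (1971) gives a structured rank-$k$ approximant with exactly the optimal error. It does not transfer directly to finite matrices; see Knirsch et al. (2021), who study rank one. Beylkin & Monzón (2002) construct accurate quadratures for exponentials from the zeros of Toeplitz eigenpolynomials.

Our argument combines several classical techniques. Parametrising sign functions by a sphere comes from the Hobby–Rice theorem and its proof by Borsuk–Ulam (Hobby & Rice, 1965; Pinkus, 1976), and is standard in the theory of widths (Pinkus, 1985). We make continuous selections by the partition-of-unity argument of Michael (1956). Factoring a function by dividing its zeros evenly appears, for example, in Horowitz (1977). Here the division must also respect prescribed signs, and its cost must be made independent of $n$.

## 3 Frequencies as Sign Changes

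Fix $T=T_n(\mu)$ with $\mu\ge0$. We first describe what it means for a set of frequencies to fail.

### 3.1 Certificates of Failure

**Lemma 3.1 (Certificates).** *Let $X$ be a finite subset of the circle and let $K\ge0$. Suppose there is no decomposition $T=T_n(\gamma)+T_n(\varphi)$ with $\gamma\ge0$ supported on $X$ and $\varphi$ real, $\|\varphi\|_\infty\le K$. Then some $F\in R_{2n-1}$ satisfies*
$$F<0\ \text{ on }X,\qquad \int F\,d\mu>K\|F\|_1.\tag{1}$$

*Proof.* Regard Hermitian Toeplitz matrices as linear functionals on $R_{2n-1}$. The matrices $T_n(\gamma)+T_n(\varphi)$ form the sum of a finitely generated cone and a compact convex set, which is closed and convex. Separation gives $F$ with
$$\int F\,d\mu>\sup_\gamma\int F\,d\gamma+K\|F\|_1.$$
The supremum is finite, so it is zero and $F\le0$ on $X$. Subtract a small positive constant from $F$. ∎

### 3.2 From Certificates to Signed Square Roots

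To refute a certificate, we seek $f$ with $f^2\ge F$, with $\|f\|_2^2$ not much larger than $\|F\|_1$, and with $f$ orthogonal to the top $k$ eigenvectors of $T$. Since $F<0$ on $X$, such an $f$ may change sign near each frequency. Moving $k$ frequencies will supply the degrees of freedom needed for $k$ orthogonality conditions. We therefore need square roots with prescribed signs.

Put $\rho=2^{-1/n}$, so that $1/(2n)\le1-\rho\le1/n$. For $h$ with $\log|h|$ integrable on the circle, let $h^\sharp(z)$ be the exponential of the Poisson integral of $\log|h|$ at $\rho z$. This smoothing is multiplicative and monotone in $|h|$. Jensen's inequality gives
$$\|h^\sharp\|_1\le\|h\|_1.\tag{2}$$

**Theorem 3.2 (Signed Square Roots).** *Let $N\in\{n,n+1\}$ and $0\ne F\in R_{2N-1}$. Let $\sigma$ be a sign function of parity $N-1$ whose jumps lie in $\{F\le0\}$. For every $w\in\mathbb C$ with $|w|\le\rho$, there is $u\in R_N$ such that $\sigma u\ge\sqrt F$ on $\{F>0\}$ and, on the whole circle,*
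$$|u|\lesssim\frac{n\,|z-w|^2}{1-|w|}\,\sqrt{F^\sharp}.$$

The proof, in Appendix A, divides the zeros of $F$ between two factors whose ratio is controlled by the Schwarz–Pick lemma.

## 4 Poles as a Means of Localisation

Taking $w=0$ in Theorem 3.2 gives $\|u\|_2^2\lesssim n^2\|F\|_1$. To replace $n$ by $\omega$, we use a different centre $w$ on each of about $n/\omega$ arcs and patch the square roots together with positive rational functions. Every pole enlarges the space of test functions and could require another frequency. The next theorem shows that the poles can be placed so that almost none of them do.

**Theorem 4.1 (A Space of Test Functions).** *Let $0\le k\le m<n$, and assume that $m>k$ or $n\ge2k$. There are an integer $0\le m'\le m$ and a finite-dimensional space $\mathcal R$ of continuous real functions satisfying $f(x+2\pi)=(-1)^{m'}f(x)$, with the following properties.*

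1. *The quadratic form $\int f^2d\mu-C_1\lambda_{k+1}(T)\|f\|_2^2$ on $\mathcal R$ has at most $m'$ positive eigenvalues.*
2. *Let $0\ne F\in R_{2n-1}$, and let $\sigma$ be a sign function of parity $m'$ whose jumps lie in $\{F\le0\}$. Then some $f\in\mathcal R$ satisfies $\sigma f\ge\sqrt F$ on $\{F>0\}$ and $\|f\|_2^2\le C_2\omega^2\|F\|_1$.*

*The constants $C_1,C_2$ are absolute. If $\mu$ is symmetric and $m>k$, then $\mathcal R$ can be chosen invariant under $x\mapsto-x$.*

Appendix B contains the construction and proof.

## 5 Sinusoidal Features as Near-Optimal Embeddings

### 5.1 The Approximation Theorem

**Theorem 5.1 (Eckart–Young for Sinusoidal Features).** *Let $T$ be an $n\times n$ PSD Toeplitz matrix. Let $0\le k\le m<n$, and assume that $m>k$ or $n\ge2k$. There is a positive measure $\gamma$ with at most $m$ atoms such that*
$$\|T-T_n(\gamma)\|\le C\Big(\frac{m+1}{m-k+1}\Big)^2\lambda_{k+1}(T).$$
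*If $T$ is real and $m>k$, then $\gamma$ can be chosen symmetric.*

*Proof.* Write $T=T_n(\mu)$, take $m'$ and $\mathcal R$ from Theorem 4.1, and put $K=2C_1C_2\omega^2\lambda_{k+1}$. Suppose no positive measure with at most $m$ atoms has error at most $K$. By Lemma 3.1, every set of at most $m$ points then has a certificate (1).

**A sphere of sign functions.** For $s=(s_0,\dots,s_{m'})\in S^{m'}$, divide $[0,2\pi)$ into consecutive half-open intervals of lengths $2\pi s_l^2$. Let $\sigma_s=\operatorname{sign}s_l$ on the $l$-th interval, and extend it with parity $m'$. Then $\sigma_{-s}=-\sigma_s$.

Consider the pairs $(s,x)$ at which $(s,x)\mapsto\sigma_s(x)$ is not locally constant. They form a closed set. Let $X_s$ be its fibre over $s$, taken modulo $2\pi$. It contains the jumps of $\sigma_s$, and $X_{-s}=X_s$.

We claim that $|X_s|\le m'$. If some $s_l$ vanishes, then $X_s$ lies among the endpoints of at most $m'$ arcs that partition the circle. Otherwise $X_s$ is exactly the set of jumps. Their number is at most $m'+1$ and has the parity of $m'$, so it is at most $m'$.

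**A continuous choice of certificates.** The polynomials satisfying (1) for $X_s$ form a nonempty convex set. By closedness, each remains a certificate for $X_{s'}$ when $s'$ is near $s$. A partition of unity therefore gives a continuous choice $s\mapsto F_s$. Averaging the choices at $s$ and $-s$, we may assume $F_{-s}=F_s$.

**A continuous choice of square roots.** Define
$$\mathcal G(s)=\big\{f\in\mathcal R:\ \sigma_sf\ge\sqrt{F_s}\text{ on }\{F_s>0\},\quad\|f\|_2^2\le2C_2\omega^2\|F_s\|_1\big\}.$$
These sets are convex, and $\mathcal G(-s)=-\mathcal G(s)$.

Fix $s$. Since $F_s\neq0$, we can choose $\eta>0$ such that $F'=F_s+\eta$ is negative on $X_s$ and $\|F'\|_1<2\|F_s\|_1$. Apply Theorem 4.1(2) to $F'$ and $\sigma_s$ to obtain $f$. For $s'$ near $s$, we have $F_{s'}\le F'$ and $\|F'\|_1\le2\|F_{s'}\|_1$. We also have $\sigma_{s'}=\sigma_s$ on $\{F'\ge0\}$, since this compact subset of the circle avoids $X_s$. Hence $f\in\mathcal G(s')$ throughout a neighbourhood of $s$.

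A second partition of unity gives a continuous choice $f_s\in\mathcal G(s)$. Replacing it by $(f_s-f_{-s})/2$ makes it odd.

**The antipodal argument.** By Theorem 4.1(1), the quadratic form is nonpositive on a subspace $W\subset\mathcal R$ of codimension at most $m'$. Borsuk–Ulam gives $s$ with $f_s\in W$. Since $f_s^2\ge F_s$ everywhere and $\mu\ge0$,
$$\int F_s\,d\mu\le\int f_s^2\,d\mu\le C_1\lambda_{k+1}\|f_s\|_2^2\le K\|F_s\|_1.$$
This contradicts (1).

**Real kernels.** Let $T$ be real and $m>k$. Take $\mu$ symmetric and $\mathcal R$ invariant under reflection. Suppose no symmetric $\gamma$ succeeds. By symmetrisation, every symmetric set of at most $m$ points has an even certificate.

The quadratic form splits over the even and odd parts of $\mathcal R$. Let $\kappa_+$ and $\kappa_-$ count its positive eigenvalues on these parts, so that $\kappa_++\kappa_-\le m'$. Let $e_+$ and $e_-$ count the jumps forced at $\{0,\pi\}$ for even and odd sign functions of parity $m'$. Then $(e_+,e_-)=(0,2)$ for even $m'$ and $(1,1)$ for odd $m'$. The two numbers $2\kappa_\pm+e_\pm$ have the parity of $m'$ and sum to at most $2m'+2$. One of them, which we write as $2\kappa+e$, is thus at most $m'$.

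For $s\in S^\kappa$, define $\sigma_s$ as before on $[0,\pi)$, using lengths $\pi s_l^2$. Extend it with the chosen symmetry and with parity $m'$. The set $X_s$ is symmetric. It has at most $2\kappa+e$ points if no $s_l$ vanishes, and at most $2\kappa$ otherwise. Repeat the two selections with even certificates, replacing each square root by its even or odd part. This preserves membership in $\mathcal G(s)$ by convexity. Borsuk–Ulam on $S^\kappa$ gives the same contradiction. ∎

### 5.2 Continuous Kernels and the Frobenius Norm

Because the constant does not depend on $n$, the theorem passes to continuous positions.

**Corollary 5.2 (Kernels on an Interval).** *Let $\Phi:\mathbb R\to\mathbb C$ be continuous and positive definite, and let $\mathcal K$ be the operator on $L^2[0,1]$ with kernel $\Phi(s-t)$. For all $m\ge k\ge0$, there are $c_l\ge0$ and $\xi_l\in\mathbb R$ such that the operator $\mathcal K'$ with kernel $\sum_{l\le m}c_le^{i\xi_l(t-s)}$ satisfies $\|\mathcal K-\mathcal K'\|\le C\omega^2\lambda_{k+1}(\mathcal K)$.*

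**Corollary 5.3 (Frobenius Error).** *Under the assumptions of Theorem 5.1, some positive measure $\gamma$ with at most $m$ atoms satisfies*
$$\|T-T_n(\gamma)\|_F\lesssim\omega^{5/2}\Big(\sum_{i>k}\lambda_i(T)^2\Big)^{1/2}.$$

Both are proved in Appendix C.

## 6 The Cost of Keeping the Rank

The loss in Theorem 5.1 cannot be replaced by an absolute constant. This remains true if we allow negative weights, damping, or any other Toeplitz approximant.

**Theorem 6.1 (Extra Features Are Necessary).** *For all $m\ge k\ge0$ and all sufficiently large $n$, there is a real $n\times n$ PSD Toeplitz matrix $T$ with $\lambda_{k+1}(T)>0$ such that every complex Toeplitz matrix $G$ of rank at most $m$ satisfies*
$$\|T-G\|\ge c\,\frac{m+1}{m-k+\log(k+2)}\,\lambda_{k+1}(T).$$

The construction places about $k$ very strong frequencies in long runs separated by short holes. A polynomial that vanishes at these frequencies is controlled, in the middle of a run, mainly by its values in the holes. Weak frequencies placed there therefore create only small eigenvalues. However, a product of two such polynomials has enough degree to vanish in every hole as well. It detects the weak frequencies while having very small $L^1$ norm. Appendix D gives the proof.

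**Corollary 6.2 (The Threshold for Constant Loss).** *Let $m(k)\ge k$ be a feature budget. An error bound $C'\lambda_{k+1}$, with one constant $C'$ for all $k$, all $n>2m(k)$ and all PSD Toeplitz matrices, is achievable with $m(k)$ sinusoidal features if and only if $\liminf_{k\to\infty}m(k)/k>1$.*

*Proof.* If the lower limit exceeds one, then $\omega$ is bounded and Theorem 5.1 applies. Otherwise $m(k)-k=o(k)$ along a subsequence, and the factor in Theorem 6.1 diverges along it. ∎

## 7 Discussion

Requiring an embedding of a stationary kernel to remain stationary costs little in dimension. Any fixed percentage of additional features recovers the optimal error up to a constant, however long the sequence and however closely its frequencies cluster. With no additional features, the loss grows polynomially in $k$ but remains independent of $n$. Setting $\lambda_{k+1}=0$ recovers the Carathéodory–Fejér representation for $n\ge2k$.

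Positivity of the kernel lets us replace a certificate by any pointwise majorant. That freedom makes the sets of admissible square roots convex, so one frequency can pay for one large eigenvalue.

**Scope and Future Directions.** We have not determined the exponent of the loss between $1/\varepsilon$ and $1/\varepsilon^2$. Our theorem at $m=k$ counts complex features and assumes $n\ge2k$; one additional feature removes both restrictions. For fixed frequencies, the best weights solve a semidefinite program, but our argument gives no efficient way to find the frequencies. Indefinite kernels would need a substitute for majorisation, and multidimensional positions would need a substitute for the ordering of zeros.

## References

- V. M. Adamyan, D. Z. Arov and M. G. Krein. Analytic properties of Schmidt pairs for a Hankel operator and the generalized Schur–Takagi problem. *Mat. Sbornik*, 1971.
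- H. Avron, M. Kapralov, C. Musco, C. Musco, A. Velingker and A. Zandieh. Random Fourier features for kernel ridge regression: Approximation bounds and statistical guarantees. *ICML*, 2017.
- F. Bach. On the equivalence between kernel quadrature rules and random feature expansions. *JMLR*, 2017.
- M. Bakonyi and D. Timotin. On an extension problem for polynomials. *Bull. London Math. Soc.*, 2001.
- G. Beylkin and L. Monzón. On generalized Gaussian quadratures for exponentials and their applications. *Appl. Comput. Harmon. Anal.*, 2002.
- M. T. Chu, R. E. Funderlic and R. J. Plemmons. Structured low rank approximation. *Linear Algebra Appl.*, 2003.
- T. Dao, C. De Sa and C. Ré. Gaussian quadrature for kernel features. *NeurIPS*, 2017.
- Y. C. Eldar, J. Li, C. Musco and C. Musco. Sample efficient Toeplitz covariance estimation. *SODA*, 2020.
- U. Grenander and G. Szegő. *Toeplitz Forms and Their Applications*. University of California Press, 1958.
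- C. R. Hobby and J. R. Rice. A moment problem in $L_1$ approximation. *Proc. AMS*, 1965.
- C. Horowitz. Factorization theorems for functions in the Bergman spaces. *Duke Math. J.*, 1977.
- M. Kapralov, H. Lawrence, M. Makarov, C. Musco and K. Sheth. Toeplitz low-rank approximation with sublinear query complexity. *SODA*, 2023. arXiv:2211.11328.
- M. Kapralov, C. Musco and K. Sheth. Sublinear time low-rank approximation of Hankel matrices. arXiv:2511.21418, 2025.
- H. Knirsch, M. Petz and G. Plonka. Optimal rank-1 Hankel approximation of matrices: Frobenius norm, spectral norm, and Cadzow's algorithm. *Linear Algebra Appl.*, 2021. arXiv:2004.11099.
- E. Michael. Continuous selections I. *Ann. of Math.*, 1956.
- C. Musco and K. Sheth. Sublinear time low-rank approximation of Toeplitz matrices. *SODA*, 2024. arXiv:2404.13757.
- A. Pinkus. A simple proof of the Hobby–Rice theorem. *Proc. AMS*, 1976.
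- A. Pinkus. *$n$-Widths in Approximation Theory*. Springer, 1985.
- A. Rahimi and B. Recht. Random features for large-scale kernel machines. *NeurIPS*, 2007.
- R. Rochberg. Toeplitz and Hankel operators on the Paley–Wiener space. *Integral Equations Operator Theory*, 1987.
- A. Vaswani et al. Attention is all you need. *NeurIPS*, 2017.

## A Proof of the Signed Square Root Theorem

We prove Theorem 3.2 by reducing to polynomials with only real zeros, factoring these, and estimating the factors. If $F\le0$ everywhere, take $u=0$. We assume from now on that $F$ is positive somewhere.

We first record two properties of the smoothing. For $|a|\le1$ and $|z|=1$,
$$(z-a)^\sharp=|1-\bar a\rho z|=|z-\rho a|\ge\rho|z-a|.\tag{3}$$
The inequality holds because the difference of the squares is $(1-\rho)(1+\rho-2\rho\operatorname{Re}a\bar z)\ge0$. If $|a|\le\rho$, then also
$$|z-\rho a|\le|z-a|+1-\rho\le2|z-a|.\tag{4}$$

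### A.1 Reduction to Real Zeros

The polynomial $F$ has an even number $2a$ of real zeros per period, counted with multiplicity. Write $F=F_0Q$, where $F_0\in R_{2a+1}$ has these zeros and $Q>0$ has degree at most $r=N-1-a$.

Suppose $r>0$. By Fejér–Riesz, $Q=|e|^2$, where $e$ has degree $r$ and all its zeros lie in the open disc. Write $e^{-irx/2}e(e^{ix})=A_1+iA_2$ with $A_1,A_2\in R_{r+1}$. Its argument increases by $\pi r$ over a period, so each $A_l$ has $r$ real zeros per period.

Thus $F=F_1+F_2$, where $F_l=F_0A_l^2$ has $2N-2$ real zeros. Each $F_l$ has weakly the sign of $F$, and $F_l^\sharp\le F^\sharp$. If $u_l$ satisfies the theorem for $F_l$, then continuity gives $\sigma u_l\ge\sqrt{F_l}$ on all of $\{F>0\}$. Hence $u_1+u_2$ satisfies the theorem for $F$. We may therefore assume that $F$ has $2N-2$ real zeros.

### A.2 Dividing the Zeros

Choose $x_0$ with $F(x_0)>0$, and list the zeros in $(x_0,x_0+2\pi)$ as $t_1\le\dots\le t_{2N-2}$. In this period, $\{F\le0\}$ is the union of the $N-1$ intervals $[t_{2i-1},t_{2i}]$. Assign each jump of $\sigma$ to one interval containing it. Call an interval *odd* or *even* according to the number of jumps assigned to it.

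We distribute the zeros from left to right between two factors $f$ and $g$. Let $\Delta$ be the number given so far to $f$ minus the number given to $g$. At each interval we use the following rule.

| Interval | Current $\Delta=0$ | Current $\Delta=2$ |
|---|---|---|
| Odd | left endpoint to $f$, right to $g$ | left endpoint to $g$, right to $f$ |
| Even | both endpoints to $f$ | both endpoints to $g$ |

Then $0\le\Delta\le2$ throughout, and $\Delta\in\{0,2\}$ between intervals. The number of odd intervals has the parity of $N-1$, so the number of even intervals is even. Consequently $\Delta$ ends at zero, and each factor receives $N-1$ zeros.

Let $f$ be a constant multiple of the product of $\sin((x-t)/2)$ over its zeros $t$, with $\sigma(x_0)f(x_0)>0$. Let $g=F/f$. Both belong to $R_N$. The factor $f$ receives an odd number of zeros exactly from the odd intervals. Hence $\sigma f>0$ and $\sigma g>0$ on $\{F>0\}$. On this set, $u=(f+g)/2$ satisfies
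$$\sigma u\ge\sqrt{fg}=\sqrt F.$$

### A.3 Estimating the Factors

View $\Delta$ as a step function on $[x_0,x_0+2\pi]$ that vanishes at both ends. For $|\xi|<1$, integration by parts gives
$$\Psi(\xi):=\int\log(1-\xi e^{-it})\,d\Delta(t)=-\frac i2\int\Delta(t)\Big(\frac{e^{it}+\xi}{e^{it}-\xi}-1\Big)dt.$$
Up to an additive constant, $\operatorname{Im}\Psi$ is $-\pi$ times the Poisson integral of $\Delta$. It therefore lies in an interval of length $2\pi$. Hence $H=e^{\Psi/2}$ takes values in a half-plane bounded by a line through the origin.

Let $\delta=|\rho z-w|/|1-\bar w\rho z|$. The hyperbolic metric of this half-plane dominates $|dH|/|H|$, so the Schwarz–Pick lemma and (4) give
$$\Big|\frac{H(\rho z)}{H(w)}\Big|^{\pm1}\le\frac{1+\delta}{1-\delta}\le\frac{4|1-\bar w\rho z|^2}{(1-\rho^2)(1-|w|^2)}\lesssim\frac{n|z-w|^2}{1-|w|}.\tag{5}$$

By (3), $f^\sharp/g^\sharp$ is a constant multiple of $|H(\rho z)|^2$. Multiply $f$ and divide $g$ by the same positive number so that this ratio equals $|H(\rho z)/H(w)|^2$. Since $f^\sharp g^\sharp=F^\sharp$, both $f^\sharp$ and $g^\sharp$ are at most $\sqrt{F^\sharp}$ times the bound in (5). Each factor has at most $n$ zeros, so (3) gives $|f|\le\rho^{-n}f^\sharp=2f^\sharp$, and likewise $|g|\le2g^\sharp$. The required bound on $u$ follows. ∎

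## B Proof of the Test Space Theorem

We prove Theorem 4.1. Write $\lambda=\lambda_{k+1}(T)$, and let $V\subset P_n$ be spanned by the last $n-k$ eigenvectors, chosen real if $T$ is real. Then
$$\int|p|^2d\mu\le\lambda\|p\|_2^2\qquad(p\in V).$$

### B.1 Poles That Cost No Frequencies

Let $\mathcal Z=\{\zeta:\zeta^n=1/2\}$, a set of $n$ points of modulus $\rho$. Call $\zeta\in\mathcal Z$ *good* if some $g_\zeta\in V$ has $\|g_\zeta\|_2=1$ and $|g_\zeta(\zeta)|^2\ge n/8$. Otherwise call it *bad*.

**Lemma B.1.** *At most $8k$ points are bad. If $n\ge2k$, at least one point is good.*

*Proof.* Evaluation at $\zeta$ is represented by $e_\zeta=\sum_{a<n}\bar\zeta^az^a$, and $\|e_\zeta\|_2^2\ge n/4$. Writing $\Pi$ for orthogonal projection, a point is good exactly when $\|\Pi_Ve_\zeta\|_2^2\ge n/8$. For $p=\sum p_az^a\in P_n$,
$$\frac n4\|p\|_2^2\le\sum_{\zeta\in\mathcal Z}|p(\zeta)|^2=n\sum_a\rho^{2a}|p_a|^2\le n\|p\|_2^2.$$
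Summing over an orthonormal basis of $V^\perp$ gives $\sum_\zeta\|\Pi_{V^\perp}e_\zeta\|_2^2\le nk$. Each bad point contributes more than $n/8$, which proves the first claim. Summing over a basis of $V$ shows that the average of $\|\Pi_Ve_\zeta\|_2^2$ is at least $(n-k)/4$, which proves the second. ∎

**Lemma B.2.** *Let $\mathcal P$ consist of the rational functions that are $O(z^{n-1})$ at infinity and whose finite poles are good points of order at most 8. On a subspace of $\mathcal P$ of codimension at most $k$,*
$$\int|f|^2d\mu\le C_1\lambda\|f\|_2^2.$$

*Proof.* Let $f\in\mathcal P$, and put
$$a_\zeta=n^{-1/2}\max_{|\xi-\zeta|=1/(8n)}|f(\xi)|.$$
The function $G(\xi)=(\xi^n-1/2)^8f(\xi)$ is a polynomial with $\|G\|_2\lesssim\|f\|_2$. On each of these small circles, $|\xi^n-1/2|\gtrsim1$. The discs of radius $1/(4n)$ about the points of $\mathcal Z$ are disjoint and lie in an annulus of width $1/(2n)$ inside the unit disc. The sub-mean inequality for $|G|^2$ gives
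$$\sum_\zeta a_\zeta^2\lesssim n\int_{\text{annulus}}|G|^2\,d\mathrm{Area}\lesssim\|G\|_2^2\lesssim\|f\|_2^2.\tag{6}$$

For good $\zeta$, let $r_\zeta$ be the principal part of $f/g_\zeta$ at $\zeta$. Work in the coordinate $v=n(\xi-\zeta)$. The negative Laurent coefficients of $f/\sqrt n$ have modulus at most $a_\zeta$. The function $g_\zeta/\sqrt n$ is bounded by one on $|v|\le1/2$ and has modulus at least $8^{-1/2}$ at zero. The first eight Taylor coefficients of its reciprocal are therefore bounded absolutely. Since $|v|\ge1/2$ on the unit circle,
$$|r_\zeta(z)|\lesssim\frac{a_\zeta}{n|z-\zeta|}\qquad(|z|=1).$$

Set $h=\sum_{\zeta\text{ good}}g_\zeta r_\zeta$. It depends linearly on $f$ and has the same principal parts, so $f-h\in P_n$. On the circle, $\sum_\zeta(n|z-\zeta|)^{-2}\lesssim1$. Cauchy–Schwarz now gives the pointwise bound
$$|h|^2\lesssim\sum_{\zeta\text{ good}}a_\zeta^2|g_\zeta|^2.$$
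Integrating and using (6), we obtain $\|h\|_2\lesssim\|f\|_2$ and $\int|h|^2d\mu\lesssim\lambda\|f\|_2^2$.

The requirement $f-h\in V$ imposes at most $k$ linear conditions. When it holds, $\int|f-h|^2d\mu\le\lambda\|f-h\|_2^2\lesssim\lambda\|f\|_2^2$. The triangle inequality completes the proof. ∎

### B.2 Rational Weights for Patching

Put $j=m-k$ and
$$L=\Big\lceil\frac{256(k+1)}{j+1}\Big\rceil\lesssim\omega.$$
Suppose first that $L\le n$. Divide $\mathcal Z$ into consecutive blocks with sizes in $[L,2L)$. Call a block *good* if at least half of its points are good. By Lemma B.1, the number $\beta$ of remaining blocks is at most $16k/L$. Thus $8\beta<(j+1)/2$, and
$$\beta=0\ \text{ if }j=0,\qquad 8\beta\le j-1\ \text{ if }j\ge1.\tag{7}$$

For each block $I$, let $w_I$ have modulus $e^{-L/n}<\rho$ and the argument of the first point of $I$. For a bad block, set $r_I(z)=1/(z-w_I)$. For a good block, set
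$$b_I(z)=\prod_{\zeta\in I\text{ good}}\frac{z-\zeta}{1-\bar\zeta z},\qquad r_I(z)=\frac{1-b_I(w_I)/b_I(z)}{z-w_I}.$$
In the second case, the singularity at $w_I$ is removable, so $r_I$ has only simple poles at good points. In both cases it vanishes at infinity.

Each factor of $b_I$ satisfies
$$1-\Big|\frac{w_I-\zeta}{1-\bar\zeta w_I}\Big|^2=\frac{(1-|\zeta|^2)(1-|w_I|^2)}{|1-\bar\zeta w_I|^2}\gtrsim\frac1L.$$
There are at least $L/2$ factors, so $|b_I(w_I)|\le1-c$. Since $|b_I|=1$ on the circle, we have $|r_I(z)|\asymp|z-w_I|^{-1}$ there for every block.

Define $\chi_I=(L/n)^4|r_I|^4$. The centres $w_I$ have angular spacing comparable to $L/n$, and $1-|w_I|\asymp L/n$. Therefore
$$\sum_I\chi_I\gtrsim1,\qquad\sum_I\chi_I\,\frac{n|z-w_I|^2}{1-|w_I|}\lesssim L\sum_I\frac{(L/n)^2}{|z-w_I|^2}\lesssim L.\tag{8}$$

Let $D$ be the monic polynomial with a simple zero at every pole of the $r_I$, and let $d=\deg D$. Each $r_ID$ is a polynomial of degree less than $d$, so
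$$\chi_I|D|^4\in R_{4d+1}.\tag{9}$$

If $L>n$, use a single centre $w_I=0$ with $\chi_I=D=1$ and $\beta=d=0$. Then (7), (9) and the two outer bounds in (8) still hold.

### B.3 Constructing the Space

We choose $m'$ and a denominator $A$ as follows.

- If $m>k$, choose $m'\in\{m-1,m\}$ with $m'\equiv n-1\pmod2$, and let $A=D^4$.
- If $m=k\equiv n-1\pmod2$, let $m'=k$ and $A=D^4$.
- If $m=k\equiv n\pmod2$, let $m'=k$ and $A=(z-\zeta_0)D^4$, where $\zeta_0$ is a good point supplied by Lemma B.1.

By (7), we always have $k+8\beta\le m'$. Define
$$\mathcal R=\{p/|A|:\ p\in R_{n+\deg A}\}.$$
Its elements have parity $m'$.

For property 1, consider the Hermitian form
$$p\longmapsto\int|p/A|^2d\mu-C_1\lambda\|p/A\|_2^2\qquad(p\in P_{n+\deg A}).$$
Cancelling the poles at the centres of bad blocks takes $4\beta$ linear conditions and puts $p/A$ in $\mathcal P$. After $k$ further conditions, Lemma B.2 makes the form nonpositive. It therefore has at most $m'$ positive eigenvalues.

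A real basis of $R_{n+\deg A}$, multiplied by $e^{i(n+\deg A-1)x/2}$, is a complex basis of $P_{n+\deg A}$. In this basis, the matrix of the Hermitian form is real and equals the matrix of the quadratic form on $\mathcal R$. This proves property 1.

For property 2 in the first two cases, apply Theorem 3.2 with $N=n$ and $w=w_I$ to obtain $u_I$. In the third case, apply it with $N=n+1$ to $|z-\zeta_0|^2F$, and divide the result by $|z-\zeta_0|$ to obtain $u_I$. By (3) and (4),
$$\big(|z-\zeta_0|^2F\big)^\sharp\le4|z-\zeta_0|^2F^\sharp.$$
So in all cases $u_I$ satisfies both inequalities of Theorem 3.2 for $F$.

Put $f=C\sum_I\chi_Iu_I$, with $C$ large enough that $C\sum_I\chi_I\ge1$. By (9), $f\in\mathcal R$. It satisfies $\sigma f\ge\sqrt F$ on $\{F>0\}$, and (8) gives $|f|\lesssim L\sqrt{F^\sharp}$. By (2), $\|f\|_2^2\lesssim\omega^2\|F\|_1$.

Finally, suppose that $\mu$ is symmetric and $m>k$. The good points are then invariant under conjugation. Use $A=(D\widetilde D)^4$, where $\widetilde D$ has the conjugate coefficients of $D$. This enlarges $\mathcal R$, so property 2 persists, and it makes $\mathcal R$ invariant under reflection. Good poles now have order at most 8, and cancelling the other poles takes $8\beta$ conditions. The proof of property 1 applies because $k+8\beta\le m'$. ∎

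## C Proofs of the Corollaries

*Proof of Corollary 5.2.* Let $\mathcal K_n$ have kernel $\Phi((\lfloor ns\rfloor-\lfloor nt\rfloor)/n)$. Then $\mathcal K_n\to\mathcal K$ in norm. On the step functions, it acts as the PSD Toeplitz matrix $(n^{-1}\Phi((a-b)/n))_{a,b}$, and it vanishes on their orthogonal complement.

For large $n$, Theorem 5.1 gives an approximant with kernel
$$\sum_{l\le m}c_{l,n}e^{ix_{l,n}(\lfloor nt\rfloor-\lfloor ns\rfloor)},\qquad |x_{l,n}|\le\pi,$$
and error at most $C\omega^2\lambda_{k+1}(\mathcal K_n)$. Each $c_{l,n}\ge0$ is at most the norm of this approximant, so the weights are bounded. Pass to a subsequence on which every weight converges and every $nx_{l,n}$ converges in $[-\infty,\infty]$.

Terms with a finite limiting frequency converge in norm. For the others, the integral of $e^{ix_{l,n}\lfloor nt\rfloor}$ over any interval is $O(1/(n|x_{l,n}|))$, so those terms converge weakly to zero. The operator norm is lower semicontinuous under weak operator convergence, which gives the bound. ∎

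*Proof of Corollary 5.3.* Put $j=m-k$ and $S=\sum_{i>k}\lambda_i^2$. Apply Theorem 5.1 with $k'=k+\lfloor j/2\rfloor$ in place of $k$. The error $E=T-T_n(\gamma)$ satisfies
$$\|E\|^2\lesssim\omega^4\lambda_{k'+1}^2\lesssim\omega^4S/(j+1).$$
It has at most $m$ negative eigenvalues, and $E\preceq T$ gives $\lambda_i(E)\le\lambda_i(T)$. Hence $\|E\|_F^2\le(m+k)\|E\|^2+S\lesssim\omega^5S$. ∎

## D Proof of the Lower Bound

We prove Theorem 6.1. Distances between angles are taken on the circle. Put
$$j=m-k,\qquad p=\lceil4\log(k+2)\rceil,\qquad J=40(j+p).$$
If $k<14J$, the ratio in the theorem is bounded by an absolute constant, and $T=I$ suffices. Otherwise let $M\ge7$ be the largest odd integer not exceeding $k/(2J)$. It is enough to construct $T$ with $0<\lambda_{k+1}(T)\lesssim1$ whose distance from every Toeplitz matrix of rank at most $m$ is at least $cM$.

### D.1 The Kernel

Define
$$Q(y)=\frac{\sin(My/2)}{M^3\prod_{l=-1}^{1}\sin(y/2-\pi l/M)}.$$
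Its zeros in a period are $2\pi l/M$ for $2\le l\le M-2$. Directly from the formula,
$$|Q(0)|\asymp1,\qquad Q(\pi)\ne0,\qquad|Q(y)|\lesssim(1+M|y|)^{-3}\quad(|y|\le\pi),\tag{10}$$
and $|Q'|\ge1/(2M^2)$ at every zero.

For all sufficiently large $n$, there is an even integer $P$, as large as needed in terms of $k$ and $m$, with
$$P(M-3)+\tfrac23P\le n-1\le P(M-3)+\tfrac56P.\tag{11}$$
In particular, $n\le PM\le2n$. Let $q$ be a polynomial of degree $P(M-3)$ with $|q(e^{ix})|=|Q(Px)|$.

Choose a symmetric set $X$ of $k_0=2\lfloor k/2\rfloor$ zeros of $q$ that includes all $2J(M-3)$ zeros with $|x|\le2\pi J/P$. Let
$$Y=\{\pm(40l+1)\pi/P:\ 1\le l\le j+1\}.$$
These $2j+2$ points lie in $|x|\le\pi J/P$, are separated by at least $40\pi/P$, and satisfy $|q|=|Q(\pi)|$. For a large $t$ to be chosen below, set
$$\tau=\frac1{nQ(\pi)^2}\sum_{y\in Y}\delta_y,\qquad T=T_n\Big(t\sum_{x\in X}\delta_x+\tau\Big).$$
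This matrix is real and PSD.

We use the polynomials $d_a(x)=a^{-1}\sum_{l<a}e^{ilx}$, which satisfy $d_a(0)=1$ and $|d_a(x)|\le\min\{1,\pi/(a|x|)\}$. Fix
$$a=\lfloor P/12\rfloor\ge P/13,\qquad b=\lfloor P/(12p)\rfloor\ge P/(13p).$$

### D.2 The Remaining Eigenvalues Are Bounded

Let $f\in P_n$ vanish on $X$. The polynomial $Z=q(z)(z^P-1)$ has $P(M-2)$ simple zeros, all of them $PM$-th roots of unity. We have $|Z'|\gtrsim P$ at the $P$-th roots of unity and $|Z'|\gtrsim P/M^3$ at the zeros of $q$. On $Y$, we have $|Z|=2|Q(\pi)|$.

For $y\in Y$, put $h_y(x)=d_a(x-y)\,d_b(x-y)^p$. By (11), $\deg(fh_y)<\deg Z$. Lagrange interpolation gives
$$\frac{|f(y)|}{2|Q(\pi)|}\le\sum_{Z(e^{i\xi})=0}\frac{|f(\xi)|\,|h_y(\xi)|}{|Z'(e^{i\xi})|\,|e^{iy}-e^{i\xi}|}.$$
The terms from $X$ vanish. Every other zero of $q$ is at distance at least $\pi J/P$ from $y$, and there
$$|d_b(\xi-y)|^p\le(13p/J)^p\le e^{-p}\le M^{-4}.$$
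Consequently,
$$\frac{|f(y)|}{|Q(\pi)|}\lesssim\sum_{e^{iP\xi}=1}\frac{|f(\xi)|}{(P|y-\xi|)^2}+\frac1M\sum_{\substack{q(e^{i\xi})=0\\ \xi\notin X}}\frac{|f(\xi)|}{(P|y-\xi|)^2}.$$

All the distances here are at least $\pi/P$. Each arc of length $2\pi/P$ contains $O(1)$ points of $Y$, $O(1)$ points of the first sum, and $O(M)$ points of the second. The coefficient matrix therefore has bounded row and column sums. By the Schur test,
$$\int|f|^2d\tau\lesssim\frac1n\sum_{e^{iPM\xi}=1}|f(\xi)|^2=\frac{PM}n\|f\|_2^2\lesssim\|f\|_2^2.$$
The polynomials vanishing on $X$ have codimension $k_0\le k$. Hence $\lambda_{k+1}(T)\lesssim1$, uniformly in $t$.

### D.3 Nearby Toeplitz Matrices Have Large Rank

For $y\in Y$, put $\psi_y(x)=d_a(x-y)^2$ and define
$$f_y=q\,(z^{P/2}-1)\,\psi_y,\qquad g_y=q\,(z^{P/2}+1)\,\psi_y.$$
By (11), these polynomials belong to $P_n$. They vanish on $X$.

The matrix $U=(\psi_y(y'))_{y,y'\in Y}$ has unit diagonal. Its off-diagonal absolute row and column sums are at most $2\sum_{l\ge1}(13/(40l))^2<1/2$. Its smallest singular value is thus at least $1/2$. Since $z^{P/2}=\pm i$ on $Y$,
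$$B:=\Big(\int f_y\overline{g_{y'}}\,d\tau\Big)_{y,y'}=\frac2n\,U\Theta U^*$$
for a diagonal unitary $\Theta$. The smallest singular value of $B$ is therefore at least $1/(2n)$.

On the other hand,
$$|f_y\overline{g_{y'}}|=2Q(Px)^2\,|\sin(Px/2)|\,|\psi_y\psi_{y'}|.$$
By (10), the integral of $Q(Px)^2|\sin(Px/2)|$ over an arc of length $2\pi/P$ is $O(1/(PM^2))$. Also $|\psi_y(x)|\lesssim(1+P|x-y|)^{-2}$. Summing over $P$ such arcs gives
$$\|f_y\overline{g_{y'}}\|_1\lesssim\frac1{nM}\,(1+P|y-y'|)^{-2}.$$
For any Toeplitz matrix $E$, the bounded-symbol theorem and the Schur test now give
$$\big\|(g_{y'}^*Ef_y)_{y,y'}\big\|\lesssim\frac{\|E\|}{nM}.$$
Choose $c$ so that this norm is at most $1/(4n)$ whenever $\|E\|\le cM$.

Let $u_1,\dots,u_{k_0}\in P_n$ be the Lagrange polynomials for $X$. Evaluate the form of $G=T-E$ between the two families $(u_l,f_y)$ and $(u_l,g_y)$. The resulting square matrix is
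$$\begin{pmatrix}tI+B_{11}&B_{12}\\B_{21}&B_{22}\end{pmatrix},\qquad\|B_{22}^{-1}\|\le4n.$$
The blocks $B_{il}$ are bounded independently of $t$, uniformly over $\|E\|\le cM$. For sufficiently large $t$, the Schur complement $tI+B_{11}-B_{12}B_{22}^{-1}B_{21}$ is invertible for every such $E$. Hence
$$\operatorname{rank}G\ge k_0+2j+2\ge m+1.$$
Taking $E=0$ also shows that $\lambda_{k+1}(T)>0$. Every Toeplitz matrix of rank at most $m$ is thus at distance greater than $cM$ from $T$. Since $M\gtrsim(m+1)/(j+\log(k+2))$, the theorem follows. ∎
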